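\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks
\begin{document}
\title{\bf Null controllability of parabolic interface problems by one control on a piecewise analytic, non-analytic interface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation with a piecewise constant coefficient that jumps across a closed Lipschitz interface, in a bounded convex or $C^1$ domain of dimension $d\ge2$. The only control is the jump of the flux across the interface. We prove that if the interface is piecewise analytic but not analytic, then every initial state can be driven to zero, in any time, by a bounded control. This holds for every pair of distinct coefficients and covers polygons, polyhedra and non-analytic splines. If the interface is also $C^1$, the control can be confined to any neighbourhood of one junction between two pieces. Conversely, for every analytic interface there are coefficients and a surrounding domain for which even approximate controllability fails. The proof rests on a spectral inequality that involves only traces on the interface. As an application, we bound fully discrete optimal controls for a terminal cost uniformly in the regularization parameter, provided that this parameter dominates the discretization error.
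\end{abstract}

\section{Introduction}
We consider the control system
\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t-\nabla\cdot(\beta\nabla y)=0,&\text{in }(\Omega\setminus\Gamma)\times(0,T),\\
{[y]_\Gamma}=0,\quad[\beta\partial_{\mathbf n}y]_\Gamma=u,&\text{on }\Gamma\times(0,T),\\
y=0,&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0,&\text{in }\Omega .
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$, $d\ge2$, is divided by a connected interface $\Gamma=\partial\Omega^-$ into an inclusion $\Omega^-\Subset\Omega$ and its surroundings $\Omega^+=\Omega\setminus\overline{\Omega^-}$. All three sets are bounded connected Lipschitz domains. The coefficient $\beta$ equals a constant $\beta^\pm>0$ in $\Omega^\pm$, the normal $\mathbf n$ points into $\Omega^+$, and $[v]_\Gamma=v^--v^+$. The control $u$ vanishes outside a relatively open set $\Gamma_0\subset\Gamma$. The system is \emph{null controllable} in time $T$ if every $y_0\in L^2(\Omega)$ can be steered to $y(T)=0$. It is \emph{approximately controllable} if the attainable states $y(T)$ are dense in $L^2(\Omega)$.

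Zhang, Zhao and Hou \cite{ZZH} analysed a stable generalized finite element method (SGFEM) for a tracking problem governed by \eqref{state}, with a fixed regularization parameter $\alpha>0$. Behind any such problem lies the question of what an actuator on the interface can achieve. For instance, the value of
\begin{equation}\label{ocp}
\min_u\ \frac12\int_\Omega y(T)^2dx+\frac\alpha2\int_0^T\!\!\int_{\Gamma_0}u^2\,ds\,dt
\end{equation}
is $O(\alpha)$ as $\alpha\to0$ exactly when $y_0$ can be steered to zero.

For discontinuous coefficients and smooth interfaces, null controllability is known when the control is distributed over an open set \cite{DOP,LRR}. Control on a hypersurface is harder, even for constant $\beta$, because an eigenfunction may vanish there. In one dimension the answer depends on arithmetic properties of the control point \cite{Dol}, and this extends to product domains \cite{Samb,GLMO}. Green, Le Balc'h, Martin and Orsoni \cite{GLMO} showed that every set of Hausdorff dimension greater than $d-1$ suffices, so hypersurfaces are the borderline case. The obstruction has been removed by moving the hypersurface \cite{CZ}. The closest result is that of Galkowski and L\'eautaud \cite{GL}, who treat any interior hypersurface for smooth coefficients but use \emph{two} controls, one in the jump of the state and one in the jump of the flux.

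Our aim is a geometric criterion for \eqref{state}, with its single control and its discontinuous coefficient. Let $\Gamma$ be piecewise analytic and $\Gamma_0=\Gamma$. We prove the following dichotomy.
\begin{quote}
\emph{System \eqref{state} is null controllable for all $T>0$, all $\beta^+\ne\beta^-$ and all convex or $C^1$ domains $\Omega\Supset\Omega^-$ if and only if $\Gamma$ is not analytic.}
\end{quote}
One corner, or one jump in some derivative of the curvature, is enough, and no arithmetic or genericity condition is needed. At corners the jump of $\beta$ is essential: a square inclusion in a larger square is controllable whenever $\beta^+\ne\beta^-$, but need not be when $\beta^+=\beta^-$.

The mechanism is as follows. If an adjoint state $p$ vanishes on $\Gamma$, then $q=\beta p$ solves an equation across $\Gamma$ whose principal part is the Laplacian, and the zero set of such a function cannot follow a non-smooth junction. Qualitative principles of this kind are known from free boundary regularity \cite{KNS} and from the theorems that corners and other singularities scatter waves \cite{BPS,EH,CV}. Null controllability needs a quantitative version, valid for all sums of eigenfunctions with eigenvalues up to $\Lambda$, with a constant $\exp(\Lambda^a)$ and $a<1$. The difficulty is that such a sum may vanish to an order comparable to $\sqrt\Lambda$ at the junction. We find a scale at which only about $\Lambda^{1/4}$ degrees of homogeneity matter. At that scale we detect the junction by a parity argument or, at a corner, through a logarithmic term. This gives every $a>3/4$.

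The surrounding framework is classical. We use the Lebeau--Robbiano strategy \cite{LR,JL} in its telescoping form \cite{Mil,AEWZ}, the boundary doubling argument of Kukavica and Nystr\"om \cite{KN}, and corner expansions in the manner of Kondrat'ev \cite{Kon}.

Section 2 states the results. Section 3 contains estimates for harmonic polynomials, and Section 4 proves the spectral inequality. Section 5 deduces controllability and treats the discretization of \eqref{ocp}. Section 6 gives the examples in which control fails.

\section{Adjoint system and main results}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle_\Gamma$ for the inner product of $L^2(\Gamma)$. The ball of centre $z$ and radius $t$ is $B(z,t)$, and $B_t=B(0,t)$. Positive constants $c,C$ may depend on the geometry, on $\beta^\pm$ and on fixed exponents.

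The weak form of \eqref{state} is
\[
(y_t,w)+(\beta\nabla y,\nabla w)=\langle u,w\rangle_\Gamma\qquad\forall w\in H^1_0(\Omega).
\]
Let $A=-\nabla\cdot(\beta\nabla\,\cdot\,)$ be the associated self-adjoint operator and $\lambda_1>0$ its first eigenvalue. Let $E_\Lambda$ be the real span of its eigenfunctions with eigenvalues at most $\Lambda$. The adjoint state, in reversed time, is $z(t)=e^{-tA}z_0$, and
\begin{equation}\label{dual}
(y(T),z_0)=(y_0,z(T))+\int_0^T\langle u(t),z(T-t)\rangle_\Gamma\,dt .
\end{equation}

\subsection{Geometric assumptions}
Let $\kappa\ge1$ be an integer. A point of $\Gamma$ is a \emph{junction of order $\kappa$} if, in suitable Cartesian coordinates $x=(x',x_d)$ centred there, $\Gamma$ coincides near $0$ with
\begin{equation}\label{junction}
\Psi\big(\{x_d=\psi(x')\}\big),\qquad\psi(x')=c_0|x_1|x_1^{\kappa-1}.
\end{equation}
Here $c_0>0$, and $\Psi$ is a local $C^\infty$ diffeomorphism with $\Psi(0)=0$ and $D\Psi(0)=I$. Order $1$ is a corner or an edge, order $2$ is a jump of curvature, and order $3$ is a typical knot of a cubic spline.

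Let $D$ be a Lipschitz domain with outer normal $\nu$. We call $b\in\partial D$ \emph{tame} for $D$ if
\[
(x-b)\cdot\nu(x)\ge-C|x-b|^2\quad\text{for almost all }x\in\partial D\text{ near }b .
\]
Every boundary point of a convex domain is tame. Our global assumption is the following.
\begin{itemize}
\item[(G)] For $D=\Omega^+$ and $D=\Omega^-$, each $b\in\partial D$ either has a neighbourhood in which $\partial D$ is $C^1$, or lies in $\Gamma_0\cup\partial\Omega$ and is tame for $D$.
\end{itemize}
If $\Omega$ is convex or $C^1$ and $\Gamma$ is $C^1$, then (G) holds for every $\Gamma_0$.

The Lipschitz interface $\Gamma$ is \emph{piecewise analytic} if it has a finite triangulation whose restriction to each closed $(d-1)$-simplex extends to an analytic embedding of a neighbourhood of that simplex. The images of these simplices are called patches.

\begin{lem}\label{geom}
Let $\Gamma$ be piecewise analytic. Then all its points are tame for $\Omega^+$ and $\Omega^-$. If $\Gamma$ is not an analytic hypersurface, it has a junction.
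\end{lem}
\begin{proof}
On each patch containing $b$ we have $(x-b)\cdot\nu(x)=O(|x-b|^2)$. This proves the first claim.

Faces of dimension less than $d-2$ do not locally disconnect $\Gamma$. Hence, if any two patches sharing a $(d-2)$-face continue each other analytically, then $\Gamma$ is analytic. Otherwise take two patches that do not, and an interior point of their common face at which their order of contact $\kappa<\infty$ is smallest.

Since $\Gamma$ is Lipschitz, the two tangent half-planes at this point are distinct. Choose coordinates in which their union is $\{x_d=c|x_1|\}$ with $c\ge0$. The patches are then graphs of analytic functions $\gamma_\pm$ over $\{\pm\phi\ge0\}$, where $\phi=x_1+O(|x'|^2)$. Moreover $\gamma_*=(\gamma_++\gamma_-)/2=O(|x'|^2)$, and $\gamma_+-\gamma_-=2\chi\phi^\kappa$ with $\chi(0)\ne0$. After a reflection of $x_d$, if necessary, $c_0=\chi(0)>0$. Replace $\phi$ by $(\chi/c_0)^{1/\kappa}\phi$. Then \eqref{junction} holds with $\Psi^{-1}(x)=(\phi(x'),x_2,\dots,x_{d-1},x_d-\gamma_*(x'))$.
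\end{proof}

\subsection{Main results}
\begin{thm}\label{main}
Assume \textup{(G)}, and let $\Gamma_0$ contain a junction of order $\kappa$. If $\kappa=1$, assume also that $\beta^+\ne\beta^-$. Then for every $\sigma>3$ there is $C$ such that
\begin{equation}\label{obs}
\|e^{-TA}z_0\|\le e^{C/T^\sigma}\int_0^T\|e^{-tA}z_0\|_{L^1(\Gamma_0)}\,dt\qquad\forall z_0\in L^2(\Omega),\ 0<T\le1 .
\end{equation}
Consequently \eqref{state} is null controllable and approximately controllable in every time $T>0$. For $T\le1$ there is a null control with
$\|u\|_{L^\infty(\Gamma_0\times(0,T))}\le e^{C/T^\sigma}\|y_0\|$.
\end{thm}

\begin{thm}\label{neg}
Let $\Gamma$ be analytic. For every sufficiently large ratio $\beta^-/\beta^+$ there is a domain $\Omega\Supset\Omega^-$ with analytic boundary such that an eigenfunction of $A$ vanishes on $\Gamma$. For this domain, \eqref{state} is neither null controllable nor approximately controllable in any time, even if $\Gamma_0=\Gamma$.
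\end{thm}

These theorems and Lemma \ref{geom} give the dichotomy.

\begin{cor}
Let $\Gamma$ be piecewise analytic and $\Gamma_0=\Gamma$. The following are equivalent.
\begin{itemize}
\item[\textup{(a)}] $\Gamma$ is not analytic.
\item[\textup{(b)}] System \eqref{state} is null controllable for all $T>0$, all $\beta^+\ne\beta^-$ and all convex or $C^1$ domains $\Omega\Supset\Omega^-$.
\item[\textup{(c)}] System \eqref{state} is approximately controllable for all such $T$, $\beta^\pm$ and $\Omega$.
\end{itemize}
\end{cor}

\begin{rem}
If a given source and a given flux jump are added to \eqref{state}, as in \cite{ZZH}, then by linearity Theorem \ref{main} steers any initial state exactly onto any trajectory of the system.
\end{rem}

\subsection{Known results used in the proofs}
\emph{Three-ball inequality} (\cite[Lemma 3.1]{KN}, \cite[Lemma 3]{AEWZ}). Let $G$ be a Lipschitz domain, and let $G\cap B(z,t_3)$ be star-shaped about $z\in\overline G$. Let $W$ be harmonic in this set and vanish on $\partial G\cap B(z,t_3)$, which may be empty. Then for $0<t_1<t_2<t_3$,
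\begin{equation}\label{three}
\|W\|_{L^2(G\cap B(z,t_2))}\le\|W\|_{L^2(G\cap B(z,t_1))}^\theta\|W\|_{L^2(G\cap B(z,t_3))}^{1-\theta},\qquad\theta=\frac{\log(t_3/t_2)}{\log(t_3/t_1)} .
\end{equation}

\emph{H\"older bound.} The heat kernel estimate $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-d/4}$ and the De Giorgi--Nash theorem \cite[Theorem 8.24]{GT} give an exponent $\gamma>0$ such that, for $\Omega'\Subset\Omega$ and $\Lambda\ge1$,
\begin{equation}\label{holder}
\|v\|_{C^{0,\gamma}(\Omega')}\le C\Lambda^{1+d/4}\|v\|\qquad\forall v\in E_\Lambda .
\end{equation}

\emph{Two-constants inequality.} Let a closed segment $J$ and a compact set $\mathcal K$ lie in an open disc $\mathcal D\subset\mathbb C$. There are $C$ and $\theta\in(0,1)$ such that every bounded holomorphic function $f$ on $\mathcal D$, with values in a Banach space, satisfies
\begin{equation}\label{two}
\sup_{\mathcal K}\|f\|\le C\Big(\int_J\|f\|\Big)^\theta\Big(\sup_{\mathcal D}\|f\|\Big)^{1-\theta}.
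\end{equation}
This is the classical two-constants theorem combined with $\sup_J\|f\|^2\le C\sup_{\mathcal D}\|f\|\int_J\|f\|$, which follows from Cauchy's estimate for $f'$.

\section{Estimates for harmonic polynomials}
Let $\B$ and $\Sp$ be the unit ball and sphere, and let $\cH_n$ be the space of harmonic polynomials that are homogeneous of degree $n$. By $\|P\|_\infty$ we mean the supremum of $|P|$ over the unit ball of the space on which $P$ is defined. We write $X\lesssim Y$ if $X\le C(n+1)^CY$.

Polynomials of degree $n$ satisfy $\|\nabla P\|_\infty\le n^2\|P\|_\infty$ \cite{Kel}. We use three consequences for homogeneous $P$ without further comment.
\begin{itemize}
\item The norms $\|P\|_\infty$, $\|P\|_{L^2(\B)}$ and $\|P\|_{L^2(\Sp)}$ are equivalent in the sense of $\lesssim$.
\item Since $P(-x)=\pm P(x)$, half-balls and half-spheres give equivalent norms.
\item Division by a coordinate is harmless: $\|P\|_\infty\le\|\nabla(x_1P)\|_\infty\lesssim\|x_1P\|_\infty$.
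\end{itemize}

\begin{lem}\label{cauchy}
Let $\Pi$ be a hyperplane through $0$ with unit normal $\nu$. Every $g\in\cH_n$ satisfies
\[
\|g\|_\infty\lesssim\|g|_\Pi\|_\infty+\|\partial_\nu g|_\Pi\|_\infty .
\]
\end{lem}
\begin{proof}
Let $\Pi=\{x_d=0\}$, $\B'=\B\cap\Pi$ and $\Sp^+=\Sp\cap\{x_d>0\}$, and let $\Delta'$ be the Laplacian in $x'$. Then
\[
\frac{2n+d-1}2\Big(\int_{\Sp^+}x_dg^2-\int_{\B'}g^2\Big)=\int_{\Sp^+}g\,\partial_dg=\int_{\B'}\big((\partial_dg)^2+g\,\Delta'g\big).
\]
The first equality follows from homogeneity and from integrating $\partial_d(g^2)$ over the upper half-ball. The second is Green's formula there for the harmonic functions $g$ and $\partial_dg$, whose degrees differ by one. As $x_d^2\le x_d$ on $\Sp^+$, this bounds $x_dg$, and hence $g$.
\end{proof}

The next lemma is the reason why no condition on the angle of a corner is needed.

\begin{lem}\label{wedge}
Let $\cW=\{x_d>c_0|x_1|\}$ with $c_0>0$, and let $g\in\cH_n$. Let $H$ be the $L^2(\Sp)$-projection of $\mathbf 1_\cW g$ onto $\cH_{n+2}$. Then
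\[
\|g\|_\infty\lesssim\delta:=\|g\|_{L^2(\Sp\cap\partial\cW)}+\|H\|_{L^2(\Sp\cap\partial\cW)} .
\]
\end{lem}
\begin{proof}
The case $n=0$ is trivial. Let $n\ge1$ and $\|g\|_\infty=1$, so that $\|H\|_\infty\lesssim1$. In this proof $O(\delta)$ denotes quantities whose absolute value is $\lesssim\delta$.

Let $F_1,F_2$ be the faces of $\cW$, $\Pi_i$ their hyperplanes and $\nu_i$ their inner normals. Let $\tau_i\in F_i$ be the unit vector orthogonal to the edge, and let $\vartheta\in(0,\pi)$ be the opening angle. On $\Pi_i\cap\B$, the polynomial $g$ and its tangential derivatives up to order two are $O(\delta)$. By harmonicity so is $\partial_{\nu_i}^2g$. By Lemma \ref{cauchy}, the parts of $g$ and $H$ that are even across $\Pi_i$ are $O(\delta)$ on $\B$.

Put $n_*=2n+d$. For a symmetric trace-free matrix $\mathsf T$ define
\[
Y_{\mathsf T}g=(x\cdot\mathsf Tx)\,g-\frac{2|x|^2}{n_*}\,x\cdot\mathsf T\nabla g+\frac{|x|^4}{n_*(n_*-2)}\,\mathsf T:\nabla^2g .
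\]
Direct differentiation shows that $Y_{\mathsf T}g\in\cH_{n+2}$. Reflection in $\Pi_i$ changes the sign of $\mathsf T_i=\tau_i\otimes\nu_i+\nu_i\otimes\tau_i$. Hence $Y_{\mathsf T_i}$ maps the odd part of $g$ to an even function, and $\int_\Sp H\,Y_{\mathsf T_i}g=O(\delta)$. With $\mathsf T=\mathsf T_1+\mathsf T_2$ and $Y=Y_{\mathsf T}g$, the definition of $H$ gives
\[
\int_{\Sp\cap\cW}gY=\int_\Sp HY=O(\delta).
\]
Let $\phi_i=\partial_{\nu_i}g|_{\Pi_i}$. Green's formula for $g$ and $Y$ in $\cW\cap\B$ now yields
\begin{equation}\label{green}
-\sum_{i=1}^2\int_{F_i\cap\B}Y\phi_i=2\int_{\Sp\cap\cW}gY-\sum_{i=1}^2\int_{F_i\cap\B}g\,\partial_{\nu_i}Y=O(\delta).
\end{equation}

We show that both terms on the left are nonnegative up to $O(\delta)$. For both faces,
\[
\tau_i\cdot\mathsf T\nu_i=1-\cos2\vartheta=:t>0 .
\]
Let $\zeta=x\cdot\tau_i$, which is nonnegative on $F_i$. On $F_i\cap\B$ we have
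\[
Y=-\frac{2t}{n_*}|x|^2\zeta\phi_i+\frac{2t}{n_*(n_*-2)}|x|^4\partial_{\tau_i}\phi_i+O(\delta).
\]
Set $I_i=\int_{F_i\cap\B}|x|^2\zeta\phi_i^2=n_*^{-1}\int_{F_i\cap\Sp}\zeta\phi_i^2$. Integrating by parts in $F_i\cap\B$ and dropping the nonpositive term on the edge, we get
\[
\int_{F_i\cap\B}|x|^4\partial_{\tau_i}(\phi_i^2)\le(n_*-4)I_i .
\]
Therefore
\[
-\int_{F_i\cap\B}Y\phi_i\ge\frac{t}{n_*}\Big(2-\frac{n_*-4}{n_*-2}\Big)I_i+O(\delta)=\frac{t\,I_i}{n_*-2}+O(\delta).
\]
By \eqref{green}, $I_1\lesssim\delta$. Since $\zeta^2\le\zeta$ on $F_1\cap\Sp$, this gives $\|\zeta\phi_1\|_\infty^2\lesssim\delta$, and so $\|\phi_1\|_\infty^2\lesssim\delta$. Lemma \ref{cauchy} yields $1\lesssim\delta+\delta^{1/2}$, that is, $1\lesssim\delta$.
\end{proof}

Let $\mathcal F_n$ be the space of functions that are homogeneous polynomials of degree $n$ on each half-space $\{\pm x_d>0\}$, and let $\cP_n=\mathcal F_n\cap C^1(\R^d)$.

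\begin{lem}\label{solve}
For $F\in\mathcal F_n$ there is $P\in\cP_{n+2}$ with $\Delta P=F$ and $\|P\|_\infty\lesssim\|F\|_\infty$.
\end{lem}
\begin{proof}
Let $\mathcal I$ denote integration in $x_d$ starting from $x_d=0$. The finite sum $\sum_{i\ge0}(-\Delta')^i\mathcal I^{2i+2}F$ is a solution in $\cP_{n+2}$. Let $P$ be this solution minus its $L^2(\Sp)$-projection onto $\cH_{n+2}$. On the sphere, $(\Delta_\Sp+(n+2)(n+d))P=F$. The eigenvalues of $\Delta_\Sp$ are integers, so $\|P\|_{L^2(\Sp)}\le\|F\|_{L^2(\Sp)}$.
\end{proof}

Finally, we need an inequality of Tur\'an type to separate different degrees.

\begin{lem}\label{turan}
Let $m\ge1$ and $f(t)=\sum_{j=-m}^m(a_j+b_jt)e^{jt}$. Then, with an absolute constant $C$,
\[
X:=\max_j(|a_j|+|b_j|)\le C^m\|f\|_{L^2(0,1)}.
\]
\end{lem}
\begin{proof}
We have $f(t+2\pi\mathrm i)-f(t)=2\pi\mathrm i\sum_jb_je^{jt}$. Fourier inversion on $[0,2\pi\mathrm i]$ bounds first the $b_j$ and then the $a_j$, so $X\le C\sup_{|t|\le4\pi}|f|$. Also $|f|\le C^mX$ for $|t|<20$. By \eqref{two}, $X\le C\|f\|_{L^2(0,1)}^\theta(C^mX)^{1-\theta}$, which gives the claim.
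\end{proof}

\section{The spectral inequality}
\begin{thm}\label{spec}
Under the assumptions of Theorem \ref{main}, fix $\varepsilon\in(0,\frac1{12})$ and let $K=\lceil\Lambda^{3/4+3\varepsilon}\rceil$. For all sufficiently large $\Lambda$ and all $p\in E_\Lambda\setminus\{0\}$,
\[
\max_{0\le k\le2K}\frac{\|A^kp\|_{L^1(\Gamma_0)}}{\|A^kp\|}\ge e^{-K}.
\]
\end{thm}

The proof occupies this section. Suppose that the inequality fails for a sequence $\Lambda\to\infty$ and corresponding functions $p$. All statements below concern large $\Lambda$ in this sequence. We place the junction at $0$ and set
\[
\mu=\Lambda^{1/2},\qquad N=\Lambda^{1/2+\varepsilon},\qquad\ell=\Lambda^{1/4+\varepsilon}.
\]
Then $\mu=o(N)$ and $N\ell=o(K)$.

For $k\ge0$ define $p_k=e^{-|k-K|}A^kp/\|A^kp\|$. These functions satisfy
\begin{equation}\label{family}
Ap_k=\Lambda_kp_{k+1},\quad\lambda_1/e\le\Lambda_k\le e\Lambda,\qquad\|p_k\|\le\|p_K\|=1,\quad\|p_0\|=e^{-K}.
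\end{equation}
We have $\|p_k\|_{L^1(\Gamma_0)}\le C\mu e^{-K}$ for all $k$. For $k\le2K$ this is our assumption, and for $k>2K$ it follows from the trace theorem. Interpolating with \eqref{holder}, we obtain for every compact $\Gamma_1\subset\Gamma_0$
\begin{equation}\label{small}
\sup_{k\ge0}\ \sup_{\Gamma_1}|p_k|\le e^{-cK}.
\end{equation}

\subsection{A lower bound near the junction}
\begin{lem}\label{lower}
Let $\Phi(t)=\sup_k\|p_k\|_{L^2(\Omega\cap B_t)}$. There is $C_1>0$ such that $\Phi(e^{-\ell})\ge e^{-C_1N\ell}$.
\end{lem}
\begin{proof}
Choose $D\in\{\Omega^+,\Omega^-\}$ with $\int_Dp_K^2\ge1/2$, and let $\beta_D$ be the value of $\beta$ in $D$. By splitting the sequence, we may assume that $D$ does not depend on $\Lambda$. The function
\[
W(x,s)=\cosh\big(s\sqrt{A/\beta_D}\big)p_K=\sum_{j\ge0}\frac{s^{2j}A^jp_K}{(2j)!\,\beta_D^j}
\]
is harmonic in $G=D\times\R$. By \eqref{family}, for every measurable $\omega\subset\Omega$,
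\begin{equation}\label{Wb}
|W(x,s)|\le e^{C\mu|s|}\sup_k|p_k(x)|,\qquad\|W(\cdot,s)\|_{L^2(\omega)}\le e^{C\mu|s|}\sup_k\|p_k\|_{L^2(\omega)}.
\end{equation}
We write $\|\cdot\|_{z,t}$ for the $L^2$ norm on $G\cap B((z,0),t)$.

\emph{Step 1: tame points.} Let $b\in\Gamma_0\cup\partial\Omega$ be tame for $D$. As $D$ is Lipschitz, there is a unit vector $\mathbf e$ with $\mathbf e\cdot\nu\le-c$ near $b$. Put $z_t=b+C_0t^2\mathbf e$. Choose $C_0$ large and then $R\le1/(16C_0)$ small. For $t\le R$ we have $(x-z_t)\cdot\nu(x)>0$ almost everywhere on $\partial D\cap B(b,2t)$. Thus $G\cap B((z_t,0),t)$ is star-shaped about its centre.

By \eqref{small} and \eqref{Wb}, $|W|\le e^{-cK}$ on $\partial G\cap B((b,0),2R)$. Truncate $W$ at $\pm e^{-cK}$, and take the harmonic function in $G\cap B((b,0),2R)$ with the boundary values of this truncation. Subtracting it from $W$ gives a harmonic function $\widetilde W$ that vanishes on $\partial G\cap B((b,0),2R)$. The maximum principle gives $|W-\widetilde W|\le e^{-cK}$. Inequality \eqref{three} applies to $\widetilde W$ with the centres $(z_t,0)$.

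\emph{Step 2: $W$ has norm at least $e^{-N}$ on every fixed ball in $G$ centred on $\{s=0\}$.} Suppose that this fails for some ball along a subsequence. Fix a small $\delta>0$ and let $D_\Lambda=\{x\in D:\dist(x,\partial D)\ge\delta/\mu\}$. The multiplicative trace inequality gives
\[
\int_{D\setminus D_\Lambda}p_K^2\le C\frac\delta\mu\|p_K\|\,\|p_K\|_{H^1(\Omega)}\le C\delta\le\frac14 .
\]
We reach a contradiction by showing that $p_K\to0$ uniformly on $D_\Lambda$. By compactness it suffices to do so near each $z\in\overline D$.

If $z\in D$, then \eqref{three} along a fixed chain of balls gives $\|W\|_{z,t}\le e^{-cN}$ for some fixed $t>0$, because $\mu=o(N)$. If $z\in\Gamma_0\cup\partial\Omega$ is tame, the same bound follows from one further application of \eqref{three}, to $\widetilde W$ with centre $(z_R,0)$. In both cases the mean value property gives $|p_K|\le C\mu^Ce^{-cN}$ on $D_\Lambda$ near $z$.

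By (G), the remaining case is that $\partial D$ is $C^1$ near $z$. Here we use no boundary condition. Fix $\eta=4^{-1/\varepsilon}$ and then a small $t_*>0$. For $x\in D_\Lambda$ near $z$, let $b$ be a nearest boundary point. Write $\dist(x,\partial D)=\eta^Jt_0$ with $t_0\in(\eta t_*,t_*]$, and put
\[
t_j=\eta^jt_0,\qquad x_j=b-t_j\nu(b),\qquad L_j=-\log\|W\|_{x_j,t_j/2}.
\]
Then $x_J=x$. Since the boundary is $C^1$, we have $B(x_j,(1-\eta/4)t_j)\subset D$ when $t_*$ is small. The points $x_0$ stay in a compact subset of $D$, so $L_0\ge cN$ by the interior case and \eqref{three}.

Apply \eqref{three} at $(x_j,0)$ with radii $t_j/2$, $(1-\eta/2)t_j$ and $(1-\eta/4)t_j$. The exponent is at least $\eta/4$, and the middle ball contains $B((x_{j+1},0),t_{j+1}/2)$. With \eqref{Wb} we obtain $L_{j+1}\ge\frac\eta4L_j-C\mu t_j$, and hence
\[
L_J\ge(\eta/4)^J\big(cN-C\mu4^J\big).
\]
Now $\eta^J\ge\delta/\mu$, $4^J=\eta^{-J\varepsilon}\le C\mu^\varepsilon$ and $N=\mu^{1+2\varepsilon}$. Thus $L_J\ge c\mu^\varepsilon$, and $|p_K(x)|\le C\mu^Ce^{-c\mu^\varepsilon}\to0$. This completes Step 2.

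\emph{Step 3: doubling at the junction.} By \eqref{junction}, the point $b=0$ is tame. Let $F(t)=\|\widetilde W\|_{0,t}$ and $d_j=\log\big(F(2^{-j}R)/F(2^{-j-1}R)\big)$. Step 2 and \eqref{Wb} give $F(R/2)\ge\frac12e^{-N}$ and $d_0\le2N$.

Following \cite{KN}, apply \eqref{three} at $(z_t,0)$ with radii $t/4-C_0t^2$, $t/2+C_0t^2$ and $t-C_0t^2$. This gives
\[
F(t/2)\le F(t/4)^\theta F(t)^{1-\theta},\qquad(1-\theta)/\theta\le1+Ct .
\]
Hence $d_{j+1}\le(1+C2^{-j})d_j$, so $d_j\le CN$ for all $j$ and $F(e^{-\ell})\ge e^{-CN\ell}$. Since $N\ell=o(K)$, such a bound also holds for $W$. The lemma follows from \eqref{Wb}.
\end{proof}

\subsection{Choice of the scale}
The function $\Phi$ is continuous, nondecreasing and at most $1$. Let $\varpi=4C_1N/\ell=4C_1\Lambda^{1/4}$, and let $s_*$ maximize
\[
s\longmapsto\log\Phi(e^{-s})-\varpi(s-\ell)^2\qquad\text{over }\R .
\]
Comparison with $s=\ell$ and Lemma \ref{lower} give $\ell/2\le s_*\le\ell$. Put
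\[
r=e^{-s_*},\qquad n_0=2\varpi(\ell-s_*)\in[0,4C_1N].
\]
By monotonicity and by the maximality of $s_*$,
\begin{equation}\label{scale}
\Phi(r)\ge e^{-C_1N\ell},\qquad\Phi(rt)\le\Phi(r)\,t^{n_0}e^{\varpi\log^2t}\quad\forall t>0 .
\end{equation}
Thus, near the scale $r$, the functions $p_k$ are bounded almost as if they were homogeneous of degree $n_0$.

From now on $X\preceq Y$ means $X\le e^{o(\ell)}Y$. The term $o(\ell)$ may depend on fixed indices, but not on $k$ or on the degree $n$. In particular, $X\preceq r^a$ with a fixed $a>0$ implies $X\to0$. With $m=\lceil\ell/\sqrt{\log\Lambda}\,\rceil$ we have, for all fixed $C$ and $a$,
\begin{equation}\label{loss}
\Lambda^C+C^m+e^{C\varpi\log^2\Lambda}\preceq1,\qquad\Lambda^{-m}\preceq r^a .
\end{equation}

For fixed integers $j\ge0$ define
\[
\omega_j(x)=\max(|x|,\Lambda^{-j})^{n_0},\qquad\|v\|_{(j)}=\|v/\omega_j\|_{L^2(B_{\Lambda^j})},\qquad\tn v_{(j)}=\sum_{i=0}^2\|\nabla^iv\|_{(j)} .
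\]
These norms increase with $j$, and $\|v\|_{(0)}=\|v\|_{L^2(B_1)}$. The function $\log\omega_j$ has Lipschitz constant $n_0\Lambda^j$. Hence a displacement of length $\preceq r$ changes $\omega_j$ by at most a factor $2$. For the same reason, the interior $H^2$ estimate on balls of radius $c\Lambda^{-j}/(1+n_0)$ gives
\begin{equation}\label{H2}
\tn v_{(j)}\preceq\|v\|_{(j+1)}+\|\Delta v\|_{(j+1)} .
\end{equation}

Multiplication by $\beta$ now removes the discontinuity from the principal part.

\begin{lem}\label{system}
Let $\Gamma_r=r^{-1}\Gamma$ and $\rho_r(x)=1/\beta(rx)$. There are functions $q_k$, $k\ge0$, such that for all fixed $j$ and $a$,
\begin{gather}
\tn{q_k}_{(j)}\preceq1,\label{qa}\\
\|\Delta q_k+r^2\Lambda_k\rho_rq_{k+1}\|_{(j)}+\|q_k/\omega_j\|_{L^2(\Gamma_r\cap B_{\Lambda^j})}\preceq r^a,\label{qb}\\
\sup_{k\ge1}\|q_k\|_{L^2(B_1)}\ge c .\label{qc}
\end{gather}
\end{lem}
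\begin{proof}
Fix $B_R\Subset\Omega$ with $\Gamma\cap\overline{B_R}\subset\Gamma_0$. Let $v_k\in H_0^1(\Omega)$ be the truncation of $p_k$ at the levels $\pm e^{-cK}$ given by \eqref{small} for this set. Then
\[
(\beta\nabla v_k,\nabla v_k)=(Ap_k,v_k)\le C\Lambda e^{-cK}.
\]
Since $p_k-v_k$ vanishes on $\Gamma\cap B_R$, the function $\beta(p_k-v_k)$ lies in $H^1(B_R)$ and has gradient $\beta\nabla(p_k-v_k)$. Let $w_k\in H_0^1(B_R)$ solve $\Delta w_k=\nabla\cdot(\beta\nabla v_k)$, and put $\tilde q_k=\beta(p_k-v_k)+w_k$. With a smaller $c$,
\[
\Delta\tilde q_k=-\Lambda_kp_{k+1},\qquad\|\tilde q_k-\beta p_k\|_{L^2(B_R)}+\|\tilde q_k\|_{L^2(\Gamma\cap B_R)}\le e^{-cK}.
\]

Define $q_k(x)=r^{d/2}\tilde q_k(rx)/\Phi(r)$. Rescaling and division by $\omega_j$ multiply the errors by at most $e^{CN\ell}=e^{o(K)}$. This proves \eqref{qb}.

Split $B_{\Lambda^j}$ into $B_{\Lambda^{-j}}$ and $O(N\log\Lambda)$ shells on which $\omega_j$ varies by a bounded factor. Then \eqref{scale} and \eqref{loss} give $\|q_k\|_{(j)}\preceq1$ for every $j$. Now \eqref{qa} follows from \eqref{qb} and \eqref{H2}.

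Finally, $\|p_0\|=e^{-K}<\Phi(r)$. So the supremum defining $\Phi(r)$ can be taken over $k\ge1$, which gives \eqref{qc}.
\end{proof}

We call $Q=\sum_nQ_n$ a \emph{sum of level $j$ and size $X$} if each $Q_n$ is homogeneous of integer degree $n\ge0$, only degrees with $|n-n_0|\le m+C$ occur, and
\[
\|Q_n\|_\infty\preceq X\Lambda^{-j|n-n_0|}.
\]
On $B_{\Lambda^j}$ we have $|x|^n\le\Lambda^{j|n-n_0|}\omega_j(x)$, so such a sum satisfies $|Q|\preceq X\omega_j$ there. Shifting the degrees by a bounded amount, or losing a factor $C(n+1)^C$, changes neither the level nor the size.

\begin{lem}\label{approx}
Fix $j\ge0$ and $a\ge0$. Suppose that $\|v\|_{(j+1)}\preceq1$ and $\|\Delta v\|_{(j+1)}\preceq r^a$. Then there is a harmonic polynomial $g$ of level $j$ and size $1$ such that $\tn{v-g}_{(j)}\preceq r^a$.
\end{lem}
\begin{proof}
Write $L=\Lambda^{j+1}$ and $\omega=\omega_{j+1}$. We first construct a right inverse of $\Delta$ on $B_L$. Consider a right-hand side $f(|x|)Y(x/|x|)$, where $Y$ is a normalized spherical harmonic of degree $n$ and $f$ vanishes near $0$. A solution is $w(|x|)Y(x/|x|)$, where
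\[
w(t)=\int_{t_n}^t\Big(\frac ts\Big)^n\int_0^s\Big(\frac{s'}s\Big)^{n+d-1}f(s')\,ds'\,ds,\qquad t_n=\begin{cases}L,&n\ge n_0,\\1/L,&n<n_0.\end{cases}
\]
Let $F^2=\int_0^L|f/\omega|^2s^{d-1}ds$. Since $\omega$ is nondecreasing, the inner integral is bounded by $\omega(s)s^{1-d/2}F$.

The function $s^n/\omega(s)$ is nondecreasing on $(0,t_n)$ and nonincreasing on $(t_n,L)$. Thus, for $s$ between $t$ and $t_n$, we have $(t/s)^n\omega(s)\le\omega(t)$. For such $s$ we also have $s\ge t/L^2$. Hence $|w(t)|\le L^{d-1}t^{1-d/2}\omega(t)F$. By orthogonality and density we obtain a right inverse $\mathcal G$ with $\|\mathcal Gf\|_{(j+1)}\le L^d\|f\|_{(j+1)}$.

By \eqref{H2}, $\tn{\mathcal G\Delta v}_{(j)}\preceq r^a$. Expand the harmonic function $v-\mathcal G\Delta v$ as $\sum_ng_n$ with $g_n\in\cH_n$. The terms are orthogonal, so $\|g_n\|_{(j+1)}\preceq1$. Integration over $(0,t_n)$ gives
\[
\int_0^Lt^{2n+d-1}\omega^{-2}\,dt\ge\frac{L^{2|n-n_0|-d}}{2n+d}.
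\]
It follows that $\|g_n\|_\infty\preceq(n+1)^CL^{-|n-n_0|}$. Take $g=\sum_{|n-n_0|\le m}g_n$. The omitted terms satisfy
\[
\sum_{|n-n_0|>m}\tn{g_n}_{(j)}\preceq\sum_{|n-n_0|>m}(n+1)^C\Lambda^{-|n-n_0|}\preceq\Lambda^{-m}\preceq r^a .\qedhere
\]
\end{proof}

We shall use Lemma \ref{turan} in the following form. Let $\mathcal C$ be $\{x_d=0\}$ or $\partial\cW$, and let $\mathcal C^*=\mathcal C\cap\{1<|x|<e\}$. Let $a_n,b_n$ be homogeneous of degree $n$ on $\mathcal C$, where $|n-n_0|\le m+C$. Apply the lemma on each ray, with $t=\log|x|$, and integrate over the rays. Since $C^m\preceq1$,
\begin{equation}\label{sep}
\max_n\big(\|a_n\|_{L^2(\Sp\cap\mathcal C)}+\|b_n\|_{L^2(\Sp\cap\mathcal C)}\big)\preceq\Big\||x|^{-n_0}\sum_n(a_n+b_n\log|x|)\Big\|_{L^2(\mathcal C^*)}.
\end{equation}

It remains to show that \eqref{qa} and \eqref{qb} contradict \eqref{qc}. Put $\Psi_r(x)=\Psi(rx)/r=x+O(r|x|^2)$.

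\subsection{Junctions of order $\kappa\ge2$}
Let $\bar q_k=q_k\circ\Psi_r$. These functions satisfy \eqref{qa} and the trace bound in \eqref{qb}, with $\Gamma_r$ replaced by
\[
\Sigma_r=\{x_d=r^{\kappa-1}\psi(x')\}.
\]
The coefficient $\rho_r\circ\Psi_r$ is constant on each side of $\Sigma_r$. Let $\bar\rho$ take the same two values on the corresponding sides of $\{x_d=0\}$.

Within $B_{\Lambda^j}$, these two coefficients differ only in a layer of width $\preceq r^{\kappa-1}$ adjacent to $\Sigma_r$. Integrating $\partial_d\bar q_{k+1}$ from $\Sigma_r$ shows that the weighted norm of $\bar q_{k+1}$ in this layer is $\preceq r^{\kappa-1}$. Expanding the smooth coefficients of the transformed Laplacian by Taylor's formula, we obtain for every $j$
\begin{equation}\label{flat}
\big\|\Delta\bar q_k-\mathcal E\bar q_k+r^2\Lambda_k\bar\rho\,\bar q_{k+1}\big\|_{(j)}\preceq r^\kappa,\qquad\mathcal E=\sum_{i=1}^{\kappa-1}r^i\mathcal E_i .
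\end{equation}
Each $\mathcal E_i$ is a fixed differential operator with terms of orders one and two and with polynomial coefficients. It maps $\cP_n$ into $\mathcal F_{n+i-2}$.

\begin{lem}\label{expand}
Let $a\in\{0,\dots,\kappa\}$ and $j\ge0$. There are sums $Q^k=g^k+P^k$ of level $j$ such that
\[
\tn{\bar q_k-Q^k}_{(j)}\preceq r^a .
\]
Here $g^k$ is a harmonic polynomial of size $1$, while $P^k$ has size $r$ and components $P^k_n\in\cP_n$.
\end{lem}
\begin{proof}
For $a=0$ take $Q^k=0$. Suppose that the claim holds for some $a<\kappa$ and all $j$, and take the sums $Q^k$ of level $j+1$. Then
\[
F^k=\mathcal EQ^k-r^2\Lambda_k\bar\rho\,Q^{k+1}
\]
has level $j+1$, size $r$ and components in the spaces $\mathcal F_n$. Lemma \ref{solve} gives a sum $\widehat P^k$ of the same level and size with $\Delta\widehat P^k=F^k$. By \eqref{flat}, $\|\Delta(\bar q_k-\widehat P^k)\|_{(j+1)}\preceq r^{a+1}$. Lemma \ref{approx}, applied to $\bar q_k-\widehat P^k$, proves the claim for $a+1$.
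\end{proof}

Take $a=\kappa$ and $j=1$, and drop the index $k$ from $Q,g,P$. The trace theorem for $(\bar q_k-Q)/\omega_1$ and the trace bound for $\bar q_k$ give $\|Q/\omega_1\|_{L^2(\Sigma_r\cap B_3)}\preceq r^\kappa$. We also have $|\partial_d^2Q|\preceq\omega_1$ on $B_3$, and $2(\kappa-1)\ge\kappa$. Taylor's formula in $x_d$ therefore gives, for $\mathcal C=\{x_d=0\}$,
\[
\big\||x|^{-n_0}\big(Q+r^{\kappa-1}\psi\,\partial_dQ\big)\big\|_{L^2(\mathcal C^*)}\preceq r^\kappa .
\]
By \eqref{sep}, for every $n$,
\[
\big\|Q_n+r^{\kappa-1}\psi\,\partial_dQ_{n-\kappa+1}\big\|_{L^2(\Sp\cap\mathcal C)}\preceq r^\kappa ,
\]
where absent components are zero.

Under $x'\mapsto-x'$, the first term has parity $(-1)^n$. The second has parity $(-1)^{\kappa-1}(-1)^{n-\kappa}=(-1)^{n-1}$. The two terms are thus orthogonal, and each satisfies the bound. Since $|\psi|=c_0|x_1^\kappa|$, we can divide by $x_1^\kappa$ and obtain
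\[
\|Q_n|_{\mathcal C}\|_\infty+\|\partial_dQ_n|_{\mathcal C}\|_\infty\preceq r\qquad\text{for all }n .
\]
As $P$ has size $r$, the same bound holds for $g_n$. Lemma \ref{cauchy} gives $\|g_n\|_\infty\preceq r$. Hence $|Q|\preceq r$ on $\Psi_r^{-1}(B_1)\subset B_{1+Cr}$, and $\|q_k\|_{L^2(B_1)}\preceq r$ uniformly in $k$. This contradicts \eqref{qc}.

\subsection{Corners and edges}
Now let $\kappa=1$ and $\cW=\{x_d>c_0|x_1|\}$. On the balls under consideration,
\[
\rho_r=\rho_1+\rho_2\mathbf 1_{\Psi_r(\cW)}
\]
with constants $\rho_1,\rho_2$. We have $\rho_2\ne0$ because $\beta^+\ne\beta^-$. The idea is that $q_{k+1}$ produces logarithmic terms in $q_k$, and no other term can cancel them on the interface.

Fix $k\ge0$. By Lemmas \ref{system} and \ref{approx}, there is a harmonic polynomial $g=\sum_ng_n$ of level $2$ and size $1$ with
\begin{equation}\label{first}
\tn{q_{k+1}-g}_{(2)}\preceq r^2 .
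\end{equation}
In $B_{\Lambda^2}$ we have $|g|\preceq\omega_2$, and the sets $\cW$ and $\Psi_r(\cW)$ differ there by a set of measure $\preceq r$. So \eqref{qb} gives
\begin{equation}\label{source}
\big\|\Delta q_k+r^2\Lambda_k(\rho_1+\rho_2\mathbf 1_\cW)g\big\|_{(2)}\preceq r^{5/2}.
\end{equation}

Let $H_n$ be the $L^2(\Sp)$-projection of $\mathbf 1_\cW g_n$ onto $\cH_{n+2}$. The right-hand side of
\[
\big(\Delta_\Sp+(n+2)(n+d)\big)Z_n=(\rho_1+\rho_2\mathbf 1_\cW)g_n-\rho_2H_n\qquad\text{on }\Sp
\]
is orthogonal to $\cH_{n+2}$, and its supremum is $\lesssim\|g_n\|_\infty$. As in Lemma \ref{solve}, there is a solution with $\|Z_n\|_{L^2(\Sp)}\lesssim\|g_n\|_\infty$. A fixed number of $W^{2,q}$ estimates and Sobolev embeddings gives $\|Z_n\|_{C^1(\Sp)}\lesssim\|g_n\|_\infty$. Extend $Z_n$ homogeneously of degree $n+2$ and set
\[
V=\sum_n\Big(Z_n+\frac{\rho_2}{2n+d+2}H_n\log|x|\Big).
\]
Since $\Delta(H_n\log|x|)=(2n+d+2)H_n/|x|^2$, we have $\Delta V=(\rho_1+\rho_2\mathbf 1_\cW)g$. Moreover $|V|+|\nabla V|\preceq\omega_2$ on $B_{\Lambda^2}$. By \eqref{source} and Lemma \ref{approx}, there is a harmonic polynomial $\tilde g$ of level $1$ and size $1$ with
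\begin{equation}\label{second}
\tn{q_k+r^2\Lambda_kV-\tilde g}_{(1)}\preceq r^{5/2}.
\end{equation}

Let $\mathcal C=\partial\cW$, so that $\Psi_r(\mathcal C^*)\subset\Gamma_r$. On $\mathcal C^*$ we have $\Psi_r=x+r\Psi_2+r^2\Psi_3+O(r^3)$, where $\Psi_i$ is a homogeneous polynomial of degree $i$. The polynomial
\[
P=\tilde g+\nabla\tilde g\cdot(r\Psi_2+r^2\Psi_3)+\tfrac12r^2\,\Psi_2\cdot(\nabla^2\tilde g)\Psi_2
\]
contains only degrees with $|n-n_0|\le m+C$. On $\mathcal C^*$, Taylor's formula gives
\[
|\tilde g\circ\Psi_r-P|\preceq r^3|x|^{n_0},\qquad|V\circ\Psi_r-V|+|g\circ\Psi_r-g|\preceq r|x|^{n_0}.
\]
Take the traces of \eqref{first} and \eqref{second} on $\Psi_r(\mathcal C^*)$, and use the trace bound in \eqref{qb}. We obtain
\[
\big\||x|^{-n_0}g\big\|_{L^2(\mathcal C^*)}\preceq r,\qquad\big\||x|^{-n_0}(r^2\Lambda_kV-P)\big\|_{L^2(\mathcal C^*)}\preceq r^{5/2}.
\]

Apply \eqref{sep} to both estimates, keeping only the logarithmic terms in the second. Since $\rho_2\ne0$ and $\Lambda_k\ge\lambda_1/e$,
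\[
\|g_n\|_{L^2(\Sp\cap\partial\cW)}+\|H_n\|_{L^2(\Sp\cap\partial\cW)}\preceq r^{1/2}.
\]
Lemma \ref{wedge} gives $\|g_n\|_\infty\preceq r^{1/2}$. By \eqref{first}, $\|q_{k+1}\|_{L^2(B_1)}\preceq r^{1/2}$ uniformly in $k\ge0$. This again contradicts \eqref{qc}, and Theorem \ref{spec} is proved.\qed

\section{Controllability and the optimal control problem}
\subsection{Proof of Theorem \ref{main}}
\begin{lem}\label{step}
Under the assumptions of Theorem \ref{main}, let $\sigma>3$. There are $C_2\ge3$ and $C_3>0$ such that $z(t)=e^{-tA}z_0$ satisfies
\[
\|z(\tau)\|\le3e^{-X}\|z_0\|+e^{C_3X}\int_0^\tau\|z(t)\|_{L^1(\Gamma_0)}dt
\]
whenever $0<\tau\le1$ and $X\ge C_2\tau^{-\sigma}$.
\end{lem}
\begin{proof}
Let $\|z_0\|=1$, and denote the integral by $\mathcal O$. The trace $z(t)|_{\Gamma_0}\in L^1(\Gamma_0)$ is holomorphic for $\operatorname{Re}t>0$, with norm at most $C(\operatorname{Re}t)^{-1/2}$. Apply \eqref{two}, after scaling, to the disc $|t-\tau|<\tau/2$ and the segment $[3\tau/4,\tau]$. This gives
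\[
\|z(t)\|_{L^1(\Gamma_0)}\le C\tau^{-1}\mathcal O^\theta\qquad\text{for }|t-\tau|\le\tau/4 .
\]

Set $\Lambda=4X/\tau$. For the same $t$, the part of $z(t)$ belonging to eigenvalues above $\Lambda$ has a trace of norm at most $C\tau^{-1/2}e^{-2X}$. Let $p$ be the projection of $z(\tau)$ onto $E_\Lambda$. Cauchy's estimates at $t=\tau$ give
\[
\|A^kp\|_{L^1(\Gamma_0)}\le C\,k!\,(4/\tau)^{k+1}\big(\mathcal O^\theta+e^{-2X}\big)\qquad\forall k\ge0 .
\]
Since $\|A^kp\|\ge\lambda_1^k\|p\|$, Theorem \ref{spec} yields, for large $C_2$,
\[
\|p\|\le(CK/\tau)^{2K+1}\big(\mathcal O^\theta+e^{-2X}\big).
\]

Here we choose $\varepsilon$ so that $(\frac34+3\varepsilon)(1+\frac1\sigma)<1$, which is possible because $\sigma>3$. As $1/\tau\le X^{1/\sigma}$ and $\Lambda\le4X^{1+1/\sigma}$, the prefactor is at most $e^X$ when $C_2$ is large. Hence $\|z(\tau)\|\le e^{-4X}+e^{-X}+e^X\mathcal O^\theta$. Finally, $e^X\mathcal O^\theta\le e^{-X}+e^{2X/\theta}\mathcal O$, so we can take $C_3=2/\theta$.
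\end{proof}

We now sum a telescoping series as in \cite{Mil,AEWZ}. Define $\varrho\in(0,1)$ by $C_3\varrho^{-\sigma}=C_3+\frac12$. Put $t_j=\varrho^jT$ and $X_j=C_2(t_j-t_{j+1})^{-\sigma}$. Since $3e^{-X_j/2}\le1$, Lemma \ref{step} on $(t_{j+1},t_j)$ gives
\[
e^{-C_3X_j}\|z(t_j)\|-e^{-C_3X_{j+1}}\|z(t_{j+1})\|\le\int_{t_{j+1}}^{t_j}\|z(t)\|_{L^1(\Gamma_0)}dt .
\]
Summation over $j\ge0$ proves \eqref{obs}.

By \eqref{obs}, the map $z(T-\cdot)|_{\Gamma_0}\mapsto-(y_0,z(T))$ is a well-defined functional on a subspace of $L^1(\Gamma_0\times(0,T))$. Its norm is at most $e^{C/T^\sigma}\|y_0\|$. The Hahn--Banach theorem represents it by some $u\in L^\infty$ with the same bound, and \eqref{dual} gives $y(T)=0$. For $T>1$ we extend the control by zero.

If $z_0$ is orthogonal to all states attainable from $y_0=0$, then $z$ vanishes on $\Gamma_0\times(0,T)$ by \eqref{dual}. By \eqref{obs} and the injectivity of $e^{-tA}$, we get $z_0=0$. This proves approximate controllability.\qed

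\subsection{The fully discrete problem}
Let $V_h\subset H_0^1(\Omega)$ be any finite-dimensional space, for example the SGFEM space used in \cite{ZZH}. Let $\Pi_h$ be the $L^2$ projection onto $V_h$, let $A_h$ be the Galerkin approximation of $A$, and set
\[
\epsilon_h=\|A^{-1}-A_h^{-1}\Pi_h\|_{L^2(\Omega)\to L^2(\Omega)}.
\]
This quantity tends to zero if the spaces $V_h$ are asymptotically dense in $H^1_0(\Omega)$. With $\Delta t=T/M$ and $I_n=((n-1)\Delta t,n\Delta t]$, the backward Euler scheme is $Y_h^0=\Pi_hy_0$ and
\[
(Y_h^n-Y_h^{n-1},w_h)+\Delta t\,(\beta\nabla Y_h^n,\nabla w_h)=\int_{I_n}\langle u,w_h\rangle_\Gamma\,dt\qquad\forall w_h\in V_h .
\]
Let $U_h$ minimize \eqref{ocp} with $y(T)$ replaced by $Y_h^M$, and let $Y_h$ be its state. The comparison argument below is the usual one for penalized null control \cite{Boy}.

\begin{thm}\label{disc}
Under the assumptions of Theorem \ref{main}, fix $T>0$. Then
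\[
\|Y_h^M\|^2+\alpha\|U_h\|^2_{L^2(0,T;L^2(\Gamma_0))}\le C(\alpha+\epsilon_h+\Delta t)\|y_0\|^2,
\]
with $C$ independent of $\alpha$, $V_h$ and $\Delta t$. In particular, if $\alpha\ge\epsilon_h+\Delta t$, the controls $U_h$ are uniformly bounded and $\|Y_h^M\|\le C\sqrt\alpha\,\|y_0\|$.
\end{thm}
\begin{proof}
Let $u$ be a null control from Theorem \ref{main} that vanishes for $t>T/2$. For $\|z_0\|=1$ put $Z^n=(I+\Delta tA_h)^{-n}\Pi_hz_0$. The error estimate for nonsmooth data \cite[Chapters 3 and 7]{Tho} states that
\[
\|Z^n-z(n\Delta t)\|\le C\frac{\epsilon_h+\Delta t}{n\Delta t}.
\]
For $t\in I_n$ with $t\le T/2$, the difference $Z^{M-n+1}-z(T-t)$ is therefore $O(\epsilon_h+\Delta t)$ in $L^2(\Omega)$. It is $O(1)$ in $H^1(\Omega)$ by the spectral theorem. The multiplicative trace inequality bounds it by $C(\epsilon_h+\Delta t)^{1/2}$ in $L^2(\Gamma)$. Subtracting \eqref{dual} from its discrete counterpart
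\[
(Y_h^M(u),z_0)=(y_0,Z^M)+\sum_{n=1}^M\int_{I_n}\langle u,Z^{M-n+1}\rangle_\Gamma\,dt
\]
gives $\|Y_h^M(u)\|\le C(\epsilon_h+\Delta t)^{1/2}\|y_0\|$. The discrete cost of $U_h$ does not exceed that of $u$, which proves the claim.
\end{proof}

\section{Examples without controllability}
Suppose that $Az_0=\lambda z_0$, $z_0\ne0$ and $z_0|_\Gamma=0$. By \eqref{dual}, $(y(T),z_0)=e^{-\lambda T}(y_0,z_0)$ for every control. Then both null and approximate controllability fail.

\medskip\noindent\textbf{Example 1 (a corner without a jump).} Let $\Omega^-=(0,1)^2$, $\Omega=(-1,2)^2$ and $\Gamma_0=\Gamma$. If $\beta^+=\beta^-$, the eigenfunction $\sin\pi x_1\sin\pi x_2$ vanishes on $\Gamma$. If $\beta^+\ne\beta^-$, Theorem \ref{main} applies. So the condition on $\beta$ for $\kappa=1$ cannot be omitted.

\medskip\noindent\textbf{Example 2 (proof of Theorem \ref{neg}).} Let $\Gamma$ be analytic. Let $\varphi>0$ be the first Dirichlet eigenfunction of $-\Delta$ in $\Omega^-$, with eigenvalue $\lambda_0$. The function $\chi=\partial_{\mathbf n}\varphi$ is analytic on $\Gamma$, and it is negative by Hopf's lemma. Put $k^2=\lambda_0\beta^-/\beta^+$ and consider the Cauchy problem
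\begin{equation}\label{CK}
\Delta w+k^2w=0,\qquad w|_\Gamma=0,\qquad\partial_{\mathbf n}w|_\Gamma=\chi .
\end{equation}
We claim that for large $k$ the solution exists within distance $9/(2k)$ of $\Gamma$, and that
\begin{equation}\label{sine}
k\,w\big(b+\xi\mathbf n(b)/k\big)-\chi(b)\sin\xi\to0\quad\text{in }C^1([0,4])\text{ as }k\to\infty,
\end{equation}
uniformly in $b\in\Gamma$.

We use the linear Cauchy--Kovalevskaya theorem with bounds \cite[Theorem 9.4.5]{Hor} in the following form. Let a hypersurface through $0\in\R^{d+1}$ be the graph of a function that is holomorphic and sufficiently small on the complex unit polydisc. Let the Cauchy data be holomorphic and bounded on that polydisc. Then Laplace's equation has a unique analytic solution in a ball whose radius $c_d$ depends only on $d$. This solution is bounded by a constant times the bound on the data.

Let $R=5/c_d$, fix $b\in\Gamma$, and use the variables $X=k(x-b)/R$ and $s\in\R$. Prescribe $U=0$ and $\partial_{\mathbf n}U=\chi e^{Rs}$ on the product of the rescaled interface with $\R$. For large $k$ the theorem applies, uniformly in $b$. Uniqueness gives $\partial_sU=RU$, so $U=e^{Rs}U_0(X)$ with $\Delta U_0+R^2U_0=0$. Then $w=(R/k)U_0$ solves \eqref{CK} in $B(b,5/k)$. By uniqueness, these local solutions fit together within distance $9/(2k)$ of $\Gamma$.

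As $k\to\infty$, the rescaled interface tends to a hyperplane and the rescaled function $\chi$ tends to a constant. The harmonic functions $U$ are uniformly bounded. Every limit of them solves the flat Cauchy problem, whose solution is $\chi(b)R^{-1}e^{Rs}\sin(RX\cdot\mathbf n(b))$. This proves \eqref{sine}.

By \eqref{sine}, on each outer normal the function $w$ has a first positive zero $\xi(b)=\pi+o(1)$, and this zero is simple. It depends analytically on $b$ by the implicit function theorem. Define
\[
\Omega^+=\{b+\xi\mathbf n(b)/k:\ b\in\Gamma,\ 0<\xi<\xi(b)\},\qquad\Omega=\overline{\Omega^-}\cup\Omega^+ .
\]
Let $z_0=\varphi/\beta^-$ in $\Omega^-$ and $z_0=w/\beta^+$ in $\Omega^+$. This function vanishes on $\Gamma\cup\partial\Omega$, and its flux equals $\chi$ on both sides of $\Gamma$. It is therefore an eigenfunction of $A$ with eigenvalue $\beta^-\lambda_0=\beta^+k^2$.\qed

\section{Conclusion}
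Under assumption (G) and with distinct diffusion coefficients, one junction of finite order in the control region makes the parabolic interface problem null controllable in any time through the flux jump alone. Among piecewise analytic interfaces, exactly the analytic ones can fail to be controllable for some pair of distinct coefficients and some convex or $C^1$ outer domain. We do not claim that the exponent $\sigma>3$ in the cost is optimal, and our constants are not uniform in $\beta^\pm$. The results also do not decide controllability for a given analytic interface in a given domain.

\end{document}
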